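\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,microtype}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cor}{\mathcal C}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\title[Iterated correlation matrices at rank two]{Convergence of iterated correlation matrices at rank two: Lyapunov functions and a sharp rank threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We prove that, in every dimension, a trajectory of the iterated Pearson correlation map (CONCOR) converges whenever it has a cluster point of rank at most two. No limiting pattern is prescribed, and the hypothesis can be certified from the third eigenvalue of a single iterate. In particular, the iteration converges from every admissible correlation matrix with at most three distinct rows, whatever their multiplicities. The proof shows that at rank two the iteration is a gradient ascent on the hyperbolic plane for an explicit function. The rank bound is sharp: in every sufficiently large dimension there is a nonconvergent trajectory with five distinct rows whose iterates and cluster points have rank three. We also find a Lyapunov function for trajectories that remain at maximal rank and in general position. It is monotone after the first step along almost every trajectory in every dimension at least three, although it does not by itself imply convergence.
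\end{abstract}
\maketitle

\section{Introduction and main results}
One step of CONCOR takes a matrix to the matrix of Pearson correlations of its rows. The iteration goes back to McQuitty~\cite{McQ} and was made into a blockmodeling method by Breiger, Boorman, and Arabie~\cite{BBA}. In computations it usually ends at a sign pattern $\sigma\sigma^\T$, with $\sigma\in\{-1,1\}^n$ nonconstant. Chen~\cite{Chen} observed that the numerical rank falls to two before the entries settle, and he based a seriation method on this stage. Both he and Schwartz~\cite{Schwartz} left convergence unproved.

The closest earlier results are of two kinds. The first is local. Kruskal~\cite{Kruskal} gave a sufficient condition for convergence near a given sign pattern, and Alhajj Hassan~\cite{AHloc} corrected its central estimate and obtained a quadratic rate. The second is global, but confined to small matrices. Every trajectory converges for $n=3$, by Alhajj Hassan~\cite{AH3}, and for $n=4$, by Cheng et al.~\cite{Cheng}. The latter paper treats rank two by distinguishing the arrangements of four vectors in a plane~\cite[Theorem~4]{Cheng}. It treats the approach to rank two by a separate capture argument~\cite[Proposition~14]{Cheng}.

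We show that the rank-two stage forces convergence for every $n$, and that two is the largest rank with this property. The reason for convergence is a Lyapunov function, which replaces the case analysis. For sharpness we use repeated Gram vectors, the device by which the scalar invariant families of~\cite{AHloc} are built. Finally, we exhibit a second Lyapunov function at the opposite end of the range of ranks.

\subsection*{Notation}
Write $\E_n$ for the set of $n\times n$ correlation matrices, $\lambda_1(P)\geq\dots\geq\lambda_n(P)$ for the eigenvalues of $P$, and $H=I-\frac1n\one\one^\T$. Let $r_i$ be the Euclidean norm of the $i$th row of $PH$. We call $P\in\E_n$ \emph{admissible} if every $r_i$ is positive; this excludes only $\one\one^\T$. The map and its trajectories are
\begin{equation}\label{eq:map}
\Cor(P)=D^{-1}PHPD^{-1},\qquad D=\diag(r_1,\dots,r_n),\qquad P_{t+1}=\Cor(P_t).
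\end{equation}
A matrix $P\in\E_n$ of rank $d$ is the Gram matrix of unit vectors $v_1,\dots,v_n\in\R^d$, which are unique up to an orthogonal transformation. With $\bar v$ their mean, their \emph{scatter matrix} is
\begin{equation}\label{eq:scatter}
S=\sum_i(v_i-\bar v)(v_i-\bar v)^\T=\frac1n\sum_{i<j}(v_i-v_j)(v_i-v_j)^\T.
\end{equation}
We call $P$ \emph{isotropic} if $S$ is a positive multiple of $I_d$. A \emph{block} of $P$ is a maximal set of indices with equal rows, or equivalently with equal Gram vectors.

\begin{theorem}[Convergence at rank two]\label{thm:main}
Let $n\geq3$ and let $P_0\in\E_n$ be admissible. Suppose that the trajectory has a cluster point of rank at most two or, equivalently, that
\begin{equation}\label{eq:criterion}
\lambda_3(P_t)<\frac1{2n^2}\qquad\text{for some }t\geq1.
\end{equation}
Then $P_t$ converges to a fixed point. The limit is a sign pattern, an isotropic matrix of rank two, or a matrix of rank two whose Gram vectors lie on two lines through the origin.
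\end{theorem}

The simplest form of the underlying inequality is as follows. If $P$ and $\Cor(P)$ have rank two and no entry of $P$ equals $-1$, then
\begin{equation}\label{eq:product}
\prod_{i<j}\bigl(1+\Cor(P)_{ij}\bigr)\leq\prod_{i<j}(1+P_{ij}),
\end{equation}
with equality only if $P$ is isotropic. The hypothesis of the theorem can also be guaranteed in terms of $P_0$ alone, with constants independent of $n$.

\begin{corollary}[Criteria on the initial matrix]\label{cor:criteria}
The trajectory of an admissible $P_0\in\E_n$, $n\geq3$, converges in each of the following cases:
\begin{enumerate}
\item[(a)] $P_0$ has rank at most two;
\item[(b)] $P_0$ has at most three blocks, of arbitrary sizes;
\item[(c)] some entry of $P_0$ is at most $1/2$, and $\lambda_1(P_0)+\lambda_2(P_0)\geq n-1/120$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Sharpness of the rank bound]\label{thm:sharp}
For every sufficiently large $n$ there is an admissible $P_0\in\E_n$ with five blocks whose trajectory does not converge, and whose iterates and cluster points all have rank three.
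\end{theorem}

If $P$ has $k$ blocks, then $\Cor(P)$ has rank at most $k-1$. Our last result concerns this maximal rank. Let $nw_1,\dots,nw_k$ be the block sizes, let $Q$ be the $k\times k$ submatrix obtained by keeping one index from each block, and let $\Delta_i$ be the principal minor of $Q$ that omits index $i$. We say that $P$ is \emph{in general position} if it has rank $k-1$ and all $\Delta_i$ are positive. In that case put
\begin{equation}\label{eq:L}
L(P)=\sum_{i<j}(w_i+w_j)\log(1-Q_{ij})-\frac12\sum_i\bigl(1-(k-2)w_i\bigr)\log\Delta_i.
\end{equation}

\begin{theorem}[A Lyapunov function at maximal rank]\label{thm:top}
Fix a partition of the indices into $k\geq3$ blocks. There is a unique isotropic matrix $P_w$ of rank $k-1$ with these blocks. If $P$ and $\Cor(P)$ have these blocks and are in general position, then
\[
L(\Cor(P))\geq L(P),
\]
with equality only if $P=P_w$. If all iterates of a trajectory have these blocks and are in general position, then $P_t\to P_w$ or $\min_i\Delta_i(P_t)\to0$.

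In particular, for $n\geq3$ and Lebesgue-almost every $P_0\in\E_n$, the quantity
\begin{equation}\label{eq:generic}
\prod_{i=1}^n\Delta_i(P_t)\Big/\prod_{i\ne j}\bigl(1-(P_t)_{ij}\bigr)
\end{equation}
is positive and nonincreasing for $t\geq1$.
\end{theorem}

Section~\ref{sec:rank} contains preliminary estimates. Theorem~\ref{thm:main} and Corollary~\ref{cor:criteria} are proved in Section~\ref{sec:plane}, Theorem~\ref{thm:sharp} in Section~\ref{sec:family}, and Theorem~\ref{thm:top} in Section~\ref{sec:top}.

\section{Gram vectors and the terminal rank}\label{sec:rank}
If $V$ has rows $v_i^\T$, then $P=VV^\T$, $S=V^\T HV$, and $PHP=VSV^\T$. Hence $r_i^2=v_i^\T Sv_i$, and $\Cor(P)$ is the Gram matrix of
\begin{equation}\label{eq:update}
v_i^+=S^{1/2}v_i/r_i.
\end{equation}
In particular $\rank\Cor(P)=\rank S$. By~\eqref{eq:scatter}, this is at most $\rank P$ and is smaller than the number of blocks. For $n=4$, formula~\eqref{eq:update} and versions of the next two estimates appear in~\cite[Lemmas~2 and~12]{Cheng} and the surrounding discussion. Put $\gamma_n=1/(2n^2)$.

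\begin{lemma}[Row norms and eigenvalues]\label{lem:basic}
Let $P$ be admissible. Every centered row of $\Cor(P)$ has squared norm at least $\gamma_n$, and
\begin{equation}\label{eq:square}
\lambda_j(\Cor(P))\leq\frac{\lambda_j(P)^2}{\min_ir_i^2}\qquad(1\leq j\leq n).
\end{equation}
\end{lemma}
\begin{proof}
Let $x_i$ be the $i$th centered row of $P$, scaled to unit length. Its largest coordinate is in position $i$. Fix $i$, and let $j$ be a position at which $x_i$ is smallest. The coordinates of a unit vector with sum zero have range at least $2/\sqrt n$. Thus, with $e_i$ the coordinate vectors,
\[
\langle x_i,e_i-e_j\rangle\geq2/\sqrt n,\qquad\langle x_j,e_i-e_j\rangle\leq0.
\]
It follows that $\|x_i-x_j\|^2\geq2/n$, that is, $\Cor(P)_{ij}\leq1-1/n$. A vector with two coordinates differing by $\delta$ has centered squared norm at least $\delta^2/2$. This proves the first assertion. The second follows from~\eqref{eq:map}, the inequality $PHP\preceq P^2$, and the min--max principle.
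\end{proof}

The iterates $P_t$, $t\geq1$, therefore lie in a compact set on which $\Cor$ is continuous. The set $\Omega$ of their cluster points is compact and satisfies $\Cor(\Omega)\subseteq\Omega$. Moreover,
\[
\lambda_j(P_{t+1})/\gamma_n\leq\bigl(\lambda_j(P_t)/\gamma_n\bigr)^2\qquad(t\geq1).
\]
For each $j$, either $\lambda_j(P_t)\geq\gamma_n$ for all $t\geq1$, or $\lambda_j(P_t)=O(q^{2^t})$ for some $q<1$. We call the number of indices of the first kind the \emph{terminal rank}. Every cluster point has exactly this rank. This proves the equivalence stated in Theorem~\ref{thm:main}.

We shall also use a standard observation: \emph{if $\Omega$ is a finite set of fixed points, then the trajectory converges}. Indeed, continuity gives $P_{t+1}-P_t\to0$, so the trajectory eventually cannot pass between small neighbourhoods of different points of $\Omega$.

\section{A planar Lyapunov function and convergence}\label{sec:plane}
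By~\eqref{eq:update}, we may keep the Gram vectors fixed and let the inner product change. For nonzero vectors $z_1,\dots,z_n\in\R^2$ and a positive-definite $2\times2$ matrix $M$, let $\theta_{ij}(M)\in[0,\pi]$ be the angle between $z_i$ and $z_j$ in the inner product $M$. Define
\[
\Psi_z(M)=\sum_{i<j}\psi_{ij}(M),\qquad
\psi_{ij}(M)=
\begin{cases}
-\log\bigl(1+\cos\theta_{ij}(M)\bigr),&\theta_{ij}<\pi,\\[2pt]
\log\bigl((z_i^\T Mz_i)^2/\det M\bigr),&\theta_{ij}=\pi.
\end{cases}
\]
Which case applies does not depend on $M$. The function $\Psi_z$ is real analytic and is unchanged when $M$ is multiplied by a positive scalar. If $A$ is invertible and $v_i=Az_i/\|Az_i\|$, then
\begin{equation}\label{eq:change}
\Psi_z(A^\T GA)-\Psi_z(A^\T A)=\Psi_v(G)-\Psi_v(I)
\end{equation}
for every positive-definite $G$. Below, $\adj S=(\tr S)I-S$.

\begin{proposition}[Ascent inequality]\label{prop:ascent}
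Let $v_1,\dots,v_n\in\R^2$ be unit vectors with positive-definite scatter matrix $S$. For every positive-definite $G$,
\begin{equation}\label{eq:ascent}
\Psi_v(G)-\Psi_v(I)\geq\frac{n\tr S}4\,\log\frac{(\tr S)^2\det G}{\bigl(\tr(G\adj S)\bigr)^2}.
\end{equation}
The derivative of $\Psi_v$ at $I$ in a symmetric traceless direction $X$ is $\frac n2\tr(XS)$.
\end{proposition}
\begin{proof}
Pairs with $v_i=v_j$ contribute nothing. For any other pair write
\[
v_i=ca+sb,\qquad v_j=ca-sb,
\]
where $a,b$ are orthonormal, $c\geq0$, $s>0$, and $c^2+s^2=1$. Put $\chi=\sqrt{\det G}/(a^\T Ga)$. Since $\det G\leq(a^\T Ga)(b^\T Gb)$,
\begin{equation}\label{eq:chi}
b^\T Gb/\sqrt{\det G}\geq\chi.
\end{equation}
We claim that
\begin{equation}\label{eq:pair}
\psi_{ij}(G)-\psi_{ij}(I)\geq s^2\log\chi^2.
\end{equation}
For $c=0$ this is~\eqref{eq:chi}. Suppose $c>0$, and set $u=s/c$ and $u_+=\tan(\theta_{ij}(G)/2)$. With respect to $G$, the two vectors have inner product $c^2a^\T Ga-s^2b^\T Gb$ and span a parallelogram of area $2cs\sqrt{\det G}$. Therefore
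\[
\frac1{u_+}-u_+=2\cot\theta_{ij}(G)
=\frac{c^2a^\T Ga-s^2b^\T Gb}{cs\sqrt{\det G}}
\leq\frac1{\chi u}-\chi u.
\]
The function $1/u-u$ is decreasing, so $u_+\geq\chi u$. By concavity of the logarithm,
\[
\psi_{ij}(G)-\psi_{ij}(I)=\log\frac{1+u_+^2}{1+u^2}
\geq\log(c^2+s^2\chi^2)\geq s^2\log\chi^2.
\]
This proves~\eqref{eq:pair}.

Since $v_i-v_j=2sb$ and $aa^\T+bb^\T=I$, formula~\eqref{eq:scatter} gives, on summing over pairs,
\[
\sum s^2bb^\T=\frac n4S,\qquad\sum s^2=\frac n4\tr S,\qquad\sum s^2aa^\T=\frac n4\adj S.
\]
Thus the mean of $a^\T Ga$ with weights proportional to $s^2$ is $\tr(G\adj S)/\tr S$. Summing~\eqref{eq:pair} and applying Jensen's inequality proves~\eqref{eq:ascent}.

Both sides of~\eqref{eq:ascent} are smooth and vanish at $G=I$, so their derivatives agree there. For traceless $X$, the derivative of the right side is $-\frac n2\tr(X\adj S)=\frac n2\tr(XS)$.
\end{proof}

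One step of the iteration corresponds to $G=S$. If $s_1\geq s_2$ are the eigenvalues of $S$ and $\ell=(s_1-s_2)/(s_1+s_2)$, the right side of~\eqref{eq:ascent} is then
\begin{equation}\label{eq:gain}
-\frac{n\tr S}4\log(1-\ell^2)\geq\frac{n\tr S}4\,\ell^2.
\end{equation}
This proves~\eqref{eq:product}. Inner products on $\R^2$, taken up to scale, form the hyperbolic plane. The traceless parts of $\log S$ and $S$ point in the same direction, so each step follows the geodesic in the direction of the gradient of $\Psi$.

The inner product may escape to infinity while the correlation matrix stays at rank two. To treat this case, let $B$ be an $n\times2$ matrix of rank two whose rows are of the form $(\pm1,0)$ or $(0,\pm1)$, and define the \emph{two-line family}
\[
\mathcal F_B=\{BR(\rho)B^\T:|\rho|<1\},\qquad
R(\rho)=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.
\]
There are finitely many such families. When $B^\T HB$ is diagonal, the next recurrence reduces to that of~\cite[Proposition~4.1]{AHloc}.

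\begin{lemma}[Two-line families]\label{lem:lines}
A compact subset of $\mathcal F_B$ that is mapped into itself by $\Cor$ has at most one point.
\end{lemma}
\begin{proof}
Suppose the set is nonempty. The rank is then preserved at one of its points, so $N=B^\T HB$ is positive definite. The new parameter $\rho^+$ is obtained by scaling $R(\rho)NR(\rho)$ to unit diagonal. That matrix has off-diagonal entry $\rho\tr N+(1+\rho^2)N_{12}$ and determinant $(1-\rho^2)^2\det N$. In the coordinate $\rho=\tanh\alpha$ we obtain
\[
\sinh\alpha^+=\frac{\frac12\tr N\,\sinh2\alpha+N_{12}\cosh2\alpha}{\sqrt{\det N}}
=\mu\sinh(2\alpha+\beta),
\]
where $\beta$ is a constant and
\[
\mu=\left(\frac{(\tr N)^2/4-N_{12}^2}{\det N}\right)^{1/2}\geq1.
\]
Hence $d\alpha^+/d\alpha\geq2$. The diameter of a compact set in the coordinate $\alpha$ is at least doubled, so an invariant one has diameter zero.
\end{proof}

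We next reduce a trajectory of terminal rank two to a single planar configuration. Call a sequence \emph{negligible} if it is $O(C^{-t})$ for every $C>1$. This property is preserved under multiplication by exponentially bounded sequences, under square roots, and under summation of tails.

\begin{lemma}[A planar model]\label{lem:model}
Suppose the terminal rank is two. There are nonzero vectors $z_1,\dots,z_n\in\R^2$, an index $t_0$, and positive-definite matrices $G_t$, $t\geq t_0$, with $G_t$ and $G_t^{-1}$ bounded, that have the following property. Put
\[
A_t=G_{t-1}^{1/2}\cdots G_{t_0}^{1/2},\qquad v_i(t)=A_tz_i/\|A_tz_i\|.
\]
Then the Gram matrix of the $v_i(t)$ differs negligibly from $P_t$, and their scatter matrix $S_t$ differs negligibly from $G_t$.
\end{lemma}
\begin{proof}
Since $\lambda_3(P_t)$ is negligible, there are $n\times2$ matrices $Y_t$ with $P_t-Y_tY_t^\T$ negligible. Put $G_t=Y_t^\T HY_t$, and let $D_t$ be the diagonal matrix in~\eqref{eq:map} for $P_t$. Both $D_t$ and $D_t^{-1}$ are bounded, by Lemma~\ref{lem:basic}. Hence
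\[
P_{t+1}-D_t^{-1}Y_tG_tY_t^\T D_t^{-1}
\]
is negligible. As $\lambda_2(P_{t+1})\geq\gamma_n$, the matrices $G_t$ have bounded inverses from some index $t_0$ on.

For $n\times2$ matrices $Y,Y'$ one has the standard inequality
\[
\min_{O^\T O=I}\|YO-Y'\|_F\leq\|(YY^\T)^{1/2}-(Y'Y'^\T)^{1/2}\|_F,
\]
and the matrix square root is H\"older continuous with exponent $1/2$. Multiplying the $Y_t$ successively by orthogonal matrices, we may therefore assume that
\[
Y_{t+1}=D_t^{-1}Y_tG_t^{1/2}+E_t,
\]
with $E_t$ negligible. Set $\Lambda_t=D_{t_0}\cdots D_{t-1}$ and $W_t=\Lambda_tY_tA_t^{-\T}$. The matrices $\Lambda_t^{\pm1}$ and $A_t^{\pm1}$ grow at most exponentially, so
\[
W_{t+1}-W_t=\Lambda_{t+1}E_tA_{t+1}^{-\T}
\]
is negligible. Thus $W_t$ converges to a matrix $W$ with negligible error, and $Y_t-\Lambda_t^{-1}WA_t^\T$ is negligible. Let $z_i^\T$ be the rows of $W$. The row norms of $Y_t$ differ negligibly from one. Consequently each $z_i$ is nonzero, and $v_i(t)^\T$ differs negligibly from the $i$th row of $Y_t$. Both assertions follow.
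\end{proof}

We use the gradient inequality of \L ojasiewicz~\cite{Loj}: if $\Psi$ is real analytic near $M_*$, there are $\vartheta\in[1/2,1)$ and $C>0$ such that
\begin{equation}\label{eq:loj}
|\Psi(M)-\Psi(M_*)|^\vartheta\leq C\|\nabla\Psi(M)\|
\end{equation}
near $M_*$. Its application below follows Absil, Mahony, and Andrews~\cite{AMA}, with an extra term that absorbs the errors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the terminal rank is one, then $\Omega$ consists of sign patterns. These are finitely many fixed points, so the trajectory converges.

Suppose the terminal rank is two. In the notation of Lemma~\ref{lem:model}, put $M_t=A_t^\T A_t/\det A_t$. These matrices lie on the analytic surface $\mathcal H$ of positive-definite matrices of determinant one. Let $\Psi$ be the restriction of $\Psi_z$ to $\mathcal H$.

\smallskip\noindent\emph{Case 1: $\|M_t\|\to\infty$.}
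Consider a subsequence along which $P_t$ converges. Passing to a further subsequence, we may assume that all $v_i(t)$ converge and that $A_t/\|A_t\|$ tends to a matrix $A_\infty$, necessarily of rank one. If $A_\infty z_i\ne0$, the limit of $v_i(t)$ lies on the image line of $A_\infty$. The remaining $z_i$ lie on the kernel line, so the corresponding $v_i(t)$ are parallel to one another for every $t$. The limiting vectors therefore lie on two lines, and these are distinct because cluster points have rank two.

Thus $\Omega$ is covered by the two-line families. The closure of $\mathcal F_B$ adds only matrices of rank one, so each $\Omega\cap\mathcal F_B$ is compact. It is mapped into itself by $\Cor$. By Lemma~\ref{lem:lines}, $\Omega$ is a finite set of fixed points, and the trajectory converges to a two-line matrix.

\smallskip\noindent\emph{Case 2: $(M_t)$ has a cluster point $M_*\in\mathcal H$.}
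Let $\ell_t$ be the quantity $\ell$ in~\eqref{eq:gain} for $S_t$, and put
\[
\delta_t=\ell_t+2^{-t},\qquad F_t=\Psi(M_*)-\Psi(M_t)+4^{-t}.
\]
In what follows $t$ is large, and $c,C$ are positive constants whose values may change. Apply~\eqref{eq:change} and~\eqref{eq:ascent} with $G=G_t$. The matrices $G_t$ and $S_t$ stay in a compact set of positive-definite matrices, so replacing $G_t$ by $S_t$ on the right side of~\eqref{eq:ascent} causes a negligible error. The term $4^{-t}$ absorbs this error, and~\eqref{eq:gain} gives
\begin{equation}\label{eq:descent}
F_t-F_{t+1}\geq c\,\delta_t^2.
\end{equation}
Since $F_t\to0$ along a subsequence, $F_t$ is positive and decreases to zero.

Choose a compact neighbourhood $U$ of $M_*$ on which~\eqref{eq:loj} holds. We have
\[
M_{t+1}-M_t=\frac1{\det A_t}\,A_t^\T\left(\frac{G_t}{\sqrt{\det G_t}}-I\right)A_t.
\]
This identity and the derivative formula in Proposition~\ref{prop:ascent} show that, whenever $M_t\in U$,
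\[
\|M_{t+1}-M_t\|\leq C\delta_t,\qquad\|\nabla\Psi(M_t)\|\leq C\ell_t.
\]
For these $t$, inequality~\eqref{eq:loj} and $\vartheta\geq1/2$ give $F_t^\vartheta\leq C\delta_t$. By concavity and~\eqref{eq:descent},
\begin{equation}\label{eq:length}
F_t^{1-\vartheta}-F_{t+1}^{1-\vartheta}
\geq(1-\vartheta)F_t^{-\vartheta}(F_t-F_{t+1})
\geq c\,\|M_{t+1}-M_t\|.
\end{equation}
Choose $t_1$ such that $\|M_{t_1}-M_*\|+F_{t_1}^{1-\vartheta}/c$ is smaller than the distance from $M_*$ to $\mathcal H\setminus U$. Summing~\eqref{eq:length} shows inductively that $M_t\in U$ for all $t\geq t_1$, and that the sequence has finite length. Hence $M_t\to M_*$. The entries $\cos\theta_{ij}(M_t)$ converge, and so does $P_t$. Finally, \eqref{eq:descent} gives $\ell_t\to0$, so the limit is isotropic. It is a fixed point by continuity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criteria}]
In cases (a) and (b), $P_1$ has rank at most two.

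For (c), we first show that $\Cor(\widehat P)$ has a nonpositive entry whenever $\widehat P$ is admissible of rank at most two. Take its Gram vectors in $\R^2$. If $\sum a_iv_i=0$ for some nonzero vector $a\geq0$, the assertion follows from $\sum a_ia_jv_i^\T Sv_j=0$. Otherwise we may write $v_l=(\cos\phi_l,\sin\phi_l)$ with $|\phi_l|\leq\phi<\pi/2$, where $\phi_i=\phi$ and $\phi_j=-\phi$ for some $i,j$. Since
\[
|\cos\phi_l-\cos\phi_m|\leq\tan\phi\,|\sin\phi_l-\sin\phi_m|,
\]
formula~\eqref{eq:scatter} gives $v_i^\T Sv_j=S_{11}\cos^2\phi-S_{22}\sin^2\phi\leq0$.

Now suppose that $P$ has an entry at most $1/2$ and that $\tau(P):=\sum_{j\geq3}\lambda_j(P)\leq1/120$. Two Gram vectors are at least $60^\circ$ apart, so every row has an entry at most $\sqrt3/2$. Hence $r_i^2\geq\frac12(1-\sqrt3/2)^2>1/112$, and~\eqref{eq:square} gives
\begin{equation}\label{eq:tail}
\tau(\Cor(P))\leq112\,\tau(P)^2\leq\tfrac{14}{15}\,\tau(P).
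\end{equation}
Write $P=YY^\T+Z$, where $Y$ is $n\times2$, $Z\succeq0$, and $\tr Z=\tau(P)$. Let $y_i$ be the rows of $Y$, and let $\widehat P$ be the Gram matrix of the vectors $\widehat y_i=y_i/\|y_i\|$. Then
\[
P_{ij}-\|y_i\|\widehat P_{ij}=\langle y_i,y_j-\widehat y_j\rangle+Z_{ij},
\qquad\|y_j-\widehat y_j\|\leq Z_{jj}.
\]
Thus each row of $P$ is within $2\tau(P)\leq1/60$ of a positive multiple of the corresponding row of $\widehat P$. Since $\sqrt{112}/60<\sin15^\circ$, the matrix $\widehat P$ is admissible, and corresponding centered rows are less than $15^\circ$ apart. Two centered rows of $\widehat P$ are at least $90^\circ$ apart, so $\Cor(P)$ has an entry at most $1/2$. Condition (c) is therefore preserved by $\Cor$. By~\eqref{eq:tail}, $\lambda_3(P_t)\to0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{An invariant family at rank three}\label{sec:family}
Let $c_j,s_j>0$ with $c_j^2+s_j^2=1$ for $j=1,2$. Consider the Gram matrix of
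\begin{equation}\label{eq:five}
(1,0,0),\qquad(c_1,\pm s_1,0),\qquad(-c_2,0,\pm s_2),
\end{equation}
where each vector of the $j$th pair is repeated $m_j\geq1$ times and the first vector is repeated $n-2m_1-2m_2\geq1$ times. This matrix has five blocks and rank three. Put $w_j=2m_j/n$ and $w_0=1-w_1-w_2$. Then
\[
S=n\diag(\Theta,w_1s_1^2,w_2s_2^2),\qquad
\Theta=w_0+w_1c_1^2+w_2c_2^2-(w_0+w_1c_1-w_2c_2)^2,
\]
where $\Theta>0$ is the variance of the first coordinate. By~\eqref{eq:update} the family is invariant, and the parameters $p_j=c_j/s_j$ satisfy the exact recurrence
\begin{equation}\label{eq:recurrence}
p_j^+=p_j\sqrt{\frac{\Theta\,(1+p_j^2)}{w_j}},\qquad j=1,2.
\end{equation}
We first study~\eqref{eq:recurrence} for real weights. Near $w_1=w_2=1/4$ it approximates the flow of the vector field
\[
Z_\kappa(x,y)=\left(\frac12\Bigl(y-\kappa x-\frac3x\Bigr),\ \frac y{x^2}-\kappa-3\right),\qquad x>0,
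\]
which depends on a parameter $\kappa>0$.

\begin{lemma}[The slow limit]\label{lem:slow}
For small $\varepsilon>0$ put
\[
w_{1,2}=\frac{1-\kappa\varepsilon^2}4\,e^{\pm(\kappa+3)\varepsilon^3},\qquad
p_{1,2}=\frac\varepsilon x\,e^{\pm\varepsilon y/2}.
\]
In the coordinates $(x,y)$, the recurrence~\eqref{eq:recurrence} is a map of the form
\[
f=\mathrm{id}+\varepsilon^2Z_\kappa+O(\varepsilon^3),
\]
where the error is measured in $C^1$ on compact subsets of $\{x>0\}$.
\end{lemma}
\begin{proof}
Since $\log(p_1/p_2)=\varepsilon y$,
\[
\varepsilon(y^+-y)=\frac12\log\frac{1+p_1^2}{1+p_2^2}-\frac12\log\frac{w_1}{w_2}
=\varepsilon^3\Bigl(\frac y{x^2}-\kappa-3\Bigr)+O(\varepsilon^4).
\]
Put $w=\sqrt{w_1w_2}$. Up to errors $O(\varepsilon^3)$, we have
\[
1-w_0=2w,\qquad2w_0=1+\kappa\varepsilon^2,\qquad
c_j^2=\frac{\varepsilon^2}{x^2},\qquad w_1c_1-w_2c_2=\frac{w\varepsilon^2y}x.
\]
Hence $\Theta/w=1+\varepsilon^2(\kappa+2/x^2-y/x)+O(\varepsilon^3)$. Since $p_1p_2=\varepsilon^2/x^2$,
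\[
\Bigl(\frac x{x^+}\Bigr)^2=\frac\Theta w\sqrt{(1+p_1^2)(1+p_2^2)}
=1+\varepsilon^2\Bigl(\kappa+\frac3{x^2}-\frac yx\Bigr)+O(\varepsilon^3).
\]
These are the asserted expansions. All expressions are analytic in $(\varepsilon,x,y)$ near $\varepsilon=0$, so the expansions may be differentiated in $x$ and $y$.
\end{proof}

\begin{lemma}[A change of stability]\label{lem:hopf}
The only zero of $Z_\kappa$ is $(1,\kappa+3)$. For $0<\kappa<5$, both eigenvalues of its linearization have positive real part. For $\kappa=5$, it is asymptotically stable.
\end{lemma}
\begin{proof}
A zero satisfies $\kappa/x+3/x^3=\kappa+3$, which forces $x=1$. The linearization there has trace $(5-\kappa)/2$ and determinant $(\kappa+9)/2$. This proves the first two assertions.

For $\kappa=5$, use the coordinates $x$ and $u=\dot x=\frac12(y-5x-3/x)$. Then
\[
\dot u=-\frac52\Bigl(1-\frac1{x^2}\Bigr)u-g(x)
=-\Bigl(1+\frac{5u}7\Bigr)g(x)-h(x)u,
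\]
where
\[
g(x)=\frac12\Bigl(8-\frac5x-\frac3{x^3}\Bigr),\qquad
h(x)=\frac{5(x-1)^2(3-x)}{14x^3}.
\]
As $g(1)=0$ and $g'(1)=7$, the function
\[
E(x,u)=\int_1^xg(\xi)\,d\xi+\int_0^u\frac{\xi\,d\xi}{1+5\xi/7}
\]
has a strict local minimum at $(1,0)$. Near this point,
\[
\dot E=-\frac{h(x)u^2}{1+5u/7}\leq0.
\]
If $E$ is constant on a nearby solution, then $(x-1)\dot x\equiv0$. Thus $x$ is constant and the solution is the equilibrium. LaSalle's invariance principle gives asymptotic stability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:hopf}, there are a closed disc $U$ centered at $(1,8)$ and a time $T>0$ such that the time-$T$ flow of $Z_5$ maps $U$ into its interior. Choose a compact rectangle $K\subset\{x>0\}$ whose interior contains all solutions starting in $U$, up to time $T$. By continuous dependence, we may fix $\kappa<5$ so close to $5$ that the flow of $Z_\kappa$ has the same two properties and $(1,\kappa+3)$ lies in the interior of $U$.

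For sufficiently small $\varepsilon$, the map $f$ of Lemma~\ref{lem:slow} has the following properties, with $N=\lfloor T/\varepsilon^2\rfloor$:
\begin{enumerate}
\item[(i)] $f^N(U)\subset\operatorname{int}U$, and $f^j(U)\subset\operatorname{int}K$ for $0\leq j\leq N$;
\item[(ii)] $f$ has exactly one fixed point in $K$, lying in $\operatorname{int}U$, and both eigenvalues of $Df$ there have modulus greater than one;
\item[(iii)] $\|Df-I\|<1$ on $K$, so that $f$ is injective on $K$.
\end{enumerate}
Property (i) follows from the convergence of Euler's method on a bounded time interval. Properties (ii) and (iii) follow from Lemma~\ref{lem:hopf} and the convergence $(f-\mathrm{id})/\varepsilon^2\to Z_\kappa$ in $C^1(K)$.

Fix such an $\varepsilon$ and the corresponding coordinates. Properties (i)--(iii) persist under $C^1$-small perturbations, so they hold for an open set of weights $(w_1,w_2)$. For every sufficiently large $n$, this set contains a pair $(2m_1/n,2m_2/n)$ with positive integers $m_1,m_2$ and $2m_1+2m_2<n$.

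Take these multiplicities and start at any point of $U$ other than the fixed point. By (i), the orbit stays in $K$. If it converged, its limit would be the repelling fixed point in (ii), and it would have to reach that point in finitely many steps. This is excluded by (iii). Since $c_1$ and $-c_2$ are entries of the correlation matrix, the matrices do not converge either. As $K$ is compact, all cluster points belong to the family~\eqref{eq:five} and have rank three.
\end{proof}

\section{A Lyapunov function at maximal rank}\label{sec:top}
In this section $v_1,\dots,v_k\in\R^{k-1}$ are the Gram vectors of the $k$ blocks, $w_1,\dots,w_k$ are the relative block sizes, and
\[
\Sigma=\frac Sn=\sum_{i<j}w_iw_j(v_i-v_j)(v_i-v_j)^\T.
\]
The rank is preserved exactly when $\Sigma$ is positive definite, that is, when the $v_i$ are the vertices of a simplex. The key fact is that the simplex with vertices $\Sigma^{-1/2}v_i$ is determined, up to congruence, by the block sizes.

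\begin{lemma}[Edges of the standardized simplex]\label{lem:edges}
For the vertices $v_1,\dots,v_k$ of any simplex in $\R^{k-1}$ and $i\ne j$,
\begin{equation}\label{eq:edges}
\|\Sigma^{-1/2}(v_i-v_j)\|^2=\frac1{w_i}+\frac1{w_j}.
\end{equation}
The unit vectors $y_{ij}$ in the directions $\Sigma^{-1/2}(v_i-v_j)$ satisfy
\begin{equation}\label{eq:frame}
\sum_{i<j}(w_i+w_j)\,y_{ij}y_{ij}^\T=I.
\end{equation}
\end{lemma}
\begin{proof}
The left side of~\eqref{eq:edges} is the maximum of $(\varphi(v_i)-\varphi(v_j))^2$ over affine functions $\varphi$ with $\sum w_l\varphi(v_l)=0$ and $\sum w_l\varphi(v_l)^2=1$. By Cauchy--Schwarz it is at most $1/w_i+1/w_j$. An affine function can take arbitrary values at the vertices, and equality holds for values proportional to $1/w_i$ at $v_i$, to $-1/w_j$ at $v_j$, and zero elsewhere. Substituting~\eqref{eq:edges} into $\Sigma^{-1/2}\Sigma\Sigma^{-1/2}=I$ gives~\eqref{eq:frame}.
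\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
By Lemma~\ref{lem:edges}, a simplex with scalar $\Sigma$ is unique up to similarity. One exists, namely any standardized simplex. Requiring its circumsphere to be the unit sphere determines its Gram matrix, and this defines $P_w$.

Suppose that $P$ and $\Cor(P)$ are in general position. Write $\varrho_i^2=v_i^\T\Sigma v_i$, so that $v_i^+=\Sigma^{1/2}v_i/\varrho_i$. Then
\[
\bigl\langle v_i^+-v_j^+,\ \Sigma^{-1/2}(v_i-v_j)\bigr\rangle
=(1-Q_{ij})\Bigl(\frac1{\varrho_i}+\frac1{\varrho_j}\Bigr)
\geq\frac{\|v_i-v_j\|^2}{\sqrt{\varrho_i\varrho_j}}.
\]
Cauchy--Schwarz gives the first of the relations
\begin{equation}\label{eq:ratios}
\frac{1-Q_{ij}^+}{1-Q_{ij}}\geq\frac{y_{ij}^\T\Sigma y_{ij}}{\varrho_i\varrho_j},
\qquad
\Delta_i^+=\frac{\det\Sigma}{\prod_{j\ne i}\varrho_j^2}\,\Delta_i,
\end{equation}
and the second is the transformation rule for Gram determinants.

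Put $a_i=\frac12(1-(k-2)w_i)$. Then $\sum a_i=1$ and
\[
\sum_{j\ne i}(w_i+w_j)=1+(k-2)w_i=2(1-a_i).
\]
When~\eqref{eq:ratios} is inserted into~\eqref{eq:L}, all terms $\log\varrho_i$ therefore cancel. We obtain
\begin{equation}\label{eq:Gamma}
L(\Cor(P))-L(P)\geq\Gamma(\Sigma):=\sum_{i<j}(w_i+w_j)\log(y_{ij}^\T\Sigma y_{ij})-\log\det\Sigma.
\end{equation}
The function $\Gamma$ is a weighted form of the objective associated with Tyler's scatter estimator~\cite{Tyler}. It is invariant under scaling of $\Sigma$. Jensen's inequality gives $\log(y^\T\Sigma y)\geq y^\T(\log\Sigma)y$ for unit $y$, so $\Gamma(\Sigma)\geq0$ by~\eqref{eq:frame}. Equality requires every $y_{ij}$ to be an eigenvector of $\Sigma$. The three edges of a triangle are coplanar and pairwise nonparallel, so they must then share an eigenvalue. Since $k\geq3$ and the edges span $\R^{k-1}$, the matrix $\Sigma$ is scalar. This proves monotonicity and the equality assertion.

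Now let all iterates be in general position. If $L(P_t)\to\infty$, then $\min_i\Delta_i(P_t)\to0$, because $L$ is bounded above wherever all $\Delta_i$ are bounded away from zero. Otherwise $L(P_t)$ converges and $\Gamma(\Sigma_t)\to0$. By~\eqref{eq:edges}, we may choose the Gram vectors at each time so that the $y_{ij}$ do not depend on $t$. For symmetric traceless $X\ne0$, the function $s\mapsto\Gamma(e^{sX})$ is a positive combination of logarithms of sums of exponentials, and hence is convex. It vanishes at zero and is positive elsewhere. Compactness of spheres then shows that $\Gamma(e^X)$ is bounded away from zero on $\{\|X\|\geq\delta\}$, for every $\delta>0$. Thus the traceless part of $\log\Sigma_t$ tends to zero. The shape of the simplex converges to the standardized shape, and $P_t\to P_w$.

Finally take $k=n$. For each $t\geq1$ and each $i$, the principal minor of $P_t$ omitting index $i$ is a real-analytic function of $P_0$ on the connected set of positive-definite correlation matrices. It is nonzero at $P_0=I$, where $P_t=\frac n{n-1}H$. Hence, for almost every $P_0$, all iterates with $t\geq1$ have $n$ blocks and are in general position. For these iterates, \eqref{eq:generic} equals $e^{-nL(P_t)}$.
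\end{proof}

\subsection*{Sharpness and scope}
Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the largest bound on the terminal rank that guarantees convergence in all dimensions, namely two. For $n=3$ the hypothesis of Theorem~\ref{thm:main} always holds, which recovers the convergence theorem of~\cite{AH3}. When the limit is a sign pattern, the final rate is quadratic by~\cite[Theorem~1.1]{AHloc}. The constants in~\eqref{eq:criterion} and Corollary~\ref{cor:criteria}(c) have not been optimized, and we do not characterize the initial matrices of terminal rank at most two.

In terms of blocks, one case remains undecided here. Three blocks of any sizes guarantee convergence, and five do not. Four blocks of equal size reduce to the theorem of~\cite{Cheng}. For four blocks of unequal sizes, our results show that a nonconvergent trajectory would have terminal rank three, and that at each of its cluster points three of the four Gram vectors would be linearly dependent. We do not exclude such trajectories.

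\end{document}
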